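# The breakdown point of robust time contrastive learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Time contrastive learning (TCL) performs nonlinear independent component analysis (ICA) by classifying data into $K$ time segments. Its robust variant, RTCL, replaces logistic regression by the $\gamma$-cross entropy with $\gamma>0$, and has been argued to tolerate heavy contamination by separated outliers. We ask how many outliers are needed before the global minimizer loses the sources. We first prove a recovery bound that holds under arbitrary outliers. We then construct separated outliers under which every minimizer outputs constant features on the clean data. For periodic modulation, the two results match: the breakdown point of RTCL has exact order $K^{-\gamma/(1+\gamma)}$. The breakdown point of ordinary TCL is at least of order $1/\log K$, and this is exact for two periodically modulated sources. For every nondegenerate bounded modulation, RTCL therefore breaks down before TCL when $K$ is large. Finally, we show that a negative $\gamma$, or binary classification, gives a breakdown point bounded away from zero.

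## 1 Introduction

Nonlinear ICA seeks latent sources behind an unknown invertible mixing. Independence alone does not determine them (Hyvärinen and Pajunen, 1999), but modulation by an auxiliary variable does. In TCL this variable is a segment label, and the sources are read off the last hidden layer of a classifier that predicts it (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019).

Sasaki et al. (2019) studied these methods under contamination and proposed RTCL, which is based on the $\gamma$-cross entropy (Fujisawa and Eguchi, 2008; Kawashima and Fujisawa, 2018). They argue in their Section 4.2 and Appendix G that RTCL estimates the clean model when the outliers are separated from the clean data, even if the contamination ratio is large. Their argument controls the outliers' contribution near the clean solution. It does not compare that solution with distant ones. Sasaki and Takenouchi (2022) developed the binary version further, and Ghosh and Jana (2026) studied breakdown of regression networks under a related divergence. To our knowledge, the breakdown point (Hampel, 1971) of neither TCL nor RTCL has been determined.

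In this paper, we find that it depends on the number of segments as follows.

| Method | Breakdown point is at least | This order is exact for |
|---|---|---|
| RTCL, $\gamma>0$ | $cK^{-\gamma/(1+\gamma)}$ | periodic modulation, $d\ge2$ sources |
| TCL, $\gamma=0$ | $c/\log K$ | periodic modulation, $d=2$ sources |
| $-1<\gamma<0$ | $c$ | every modulation |

The usual ordering of these losses is thus reversed, and separated outliers suffice to reverse it. A positive $\gamma$ limits the penalty for a confidently wrong prediction. A flexible feature extractor can already avoid that penalty by mapping an outlier to a harmless value. What matters is the *reward* for classifying outliers correctly, and a positive $\gamma$ makes this reward polynomial in $K$.

Several parts of this picture have precedents. Jones et al. (2001) observed that the same divergence can be captured by concentrated contamination when a scale is estimated. Croux et al. (2002) showed that linear logistic regression breaks down by shrinking to zero. Easy features are known to suppress other features in contrastive learning (Robinson et al., 2021; Xue et al., 2023). In our setting, however, the easy samples are a vanishing fraction of the data and lie outside the clean support, so they can affect the clean features only through the last layer.

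## 2 Background

The data are $x=f(s)$, where $f$ is a diffeomorphism of $\mathbb R^d$. We identify functions of $x$ with functions of $s$. The segment label $u$ is uniform on $\{1,\dots,K\}$, with $K\ge2$. The target density is supported on a box $\mathcal S$, where it equals

$$p^\star(s|u)=Z(u)^{-1}\exp\{\lambda(u)^\top q(s)\},\qquad q(s)=(q_1(s_1),\dots,q_d(s_d))^\top. \tag{1}$$

The aim is to recover $q(s)$ up to an affine map.

TCL and RTCL fit the model $r(u,x)=\exp(w_u^\top h(x)+b_u)$. We call $(W,b,h)$ a *solution*, where $W$ has rows $w_u^\top$. We work with infinite data and universal approximation, so $h:\mathbb R^d\to\mathbb R^d$ may be any measurable map. For $\gamma>-1$, put $\kappa=\gamma/(1+\gamma)$. The $\gamma$-cross entropy is

$$d_\gamma=-\frac1\gamma\log E\left[\frac{r(u,x)^\gamma}{\left(\sum_{u'}r(u',x)^{1+\gamma}\right)^{\kappa}}\right]. \tag{2}$$

RTCL uses $\gamma>0$, and the limit $\gamma=0$ is TCL.

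An equivalent form is more convenient. Operations on vectors in $\mathbb R^K$ are entrywise. We write $\langle a\rangle$ for the average of the entries of $a$, and $\langle a\rangle_J$ for the average over a set $J$ of labels. For positive $a$, let

$$\|a\|=\langle a^{1+\gamma}\rangle^{1/(1+\gamma)},\qquad \hat a=a/\|a\|.$$

Euclidean norms are written $|\cdot|$. Define the normalized logits $z$ and the *score* $G$ by

$$z(x)=\log\hat r(\cdot,x),\qquad G=E\,g(z_u(x)),\qquad g(t)=\frac{e^{\gamma t}-1}{\gamma},$$

with $g(t)=t$ for $\gamma=0$. Then $d_\gamma=-\gamma^{-1}\log\{K^{-\kappa}(1+\gamma G)\}$, so minimizing (2) is the same as maximizing $G$. A solution is *$\tau$-optimal* if $G\ge\sup G-\tau$.

Uniform guessing has score $0$. Since $z_u\le(\log K)/(1+\gamma)$, no sample scores more than

$$H_\gamma(K)=\frac{K^\kappa-1}{\gamma},\qquad H_0(K)=\log K. \tag{3}$$

## 3 Breakdown by outliers in nonlinear ICA

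This section bounds the breakdown point from both sides.

### 3.1 Contaminated model and breakdown point

We use the heterogeneous contamination model of Sasaki et al. (2019):

$$p(s|u)=(1-\epsilon(u))p^\star(s|u)+\epsilon(u)\delta(s|u). \tag{4}$$

A contamination has *level* $\epsilon$ if $\epsilon(u)\le\epsilon$ for all $u$, and we always take $0<\epsilon\le1/2$. It is *separated* if every $\delta(\cdot|u)$ is supported outside $\mathcal S$. We make two assumptions.

- **(A1)** The box $\mathcal S$ is compact, $|q(s)|\le R$ on $\mathcal S$, and $|\lambda(u)|\le R$.
- **(A2)** The covariance matrix of $\lambda(u)$ has smallest eigenvalue at least $\sigma>0$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,\gamma,R,\sigma$. They may change from line to line.

Let $E^\star$ be expectation under $p^\star(s)=\langle p^\star(s|\cdot)\rangle$, and put $\rho_u(s)=p^\star(s|u)/p^\star(s)$. With $B=1+4R^2$, we have

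$$\langle\rho(s)\rangle=1,\qquad E^\star\rho_u=1,\qquad|\log\rho_u|\le B. \tag{5}$$

We write $[t]=\min(1,|t|)$, and measure recovery on the clean data by

$$\operatorname{Err}(h)=\inf_{A,\alpha}E^\star\min\{1,|q(s)-Ah(x)-\alpha|^2\}.$$

A contamination *causes collapse* if optimal solutions exist and each of them has $h$ almost everywhere constant on the clean support. No postprocessing can recover a source from such features. The *breakdown point* $\epsilon^*$ is the infimum of the levels at which some contamination causes collapse. We set it to $1/2$ if there is no such level.

### 3.2 Source recovery below the breakdown point

**Theorem 1.** *Assume (A1), (A2) and $\gamma>-1$. Under any contamination of level $\epsilon$, every $\tau$-optimal solution satisfies*

$$\operatorname{Err}(h)+E^\star\langle[z-\log\hat\rho]^2\rangle\le C\{\epsilon H_\gamma(K)+\tau\}. \tag{6}$$

Appendix A contains the proof. The outliers may overlap the clean data, and the contaminated posterior need not belong to the model. In general, a small excess loss does not imply a similar representation (Nielsen et al., 2025). Here (A1) and (A2) give that implication uniformly in $K$.

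### 3.3 Breakdown of the $\gamma$-cross entropy

Consider a partition of the segments into blocks whose sizes differ by a factor of at most two. We call it *balanced* if the average of $p^\star(s|u)$ over a block is the same for all blocks. The main example is *periodic modulation*, where $\lambda(u+M)=\lambda(u)$ and $M$ divides $K$. This describes $M$ experimental conditions repeated over $K/M$ sessions.

**Theorem 2.** *Assume (A1), $d\ge2$ and $\gamma>0$.*

*(a) If there is a balanced partition into $N$ blocks and $\epsilon\ge CN^{-\kappa}$, then some separated contamination of level $\epsilon$ causes collapse.*

*(b) For arbitrary $\lambda$ and $\epsilon$, there are a separated contamination of level $\epsilon$ and a fixed vector $z^\circ$ such that every $\tau$-optimal solution satisfies*

$$E^\star\langle[z(x)-z^\circ]^2\rangle\le C\{(\epsilon K^\kappa)^{-1/\kappa}+\tau\}.$$

*(c) For arbitrary $\lambda$, if $\epsilon\ge C(\log K/K)^{\gamma/(1+3\gamma)}$, then some contamination of level $\epsilon$ causes collapse.*

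Appendices B and C contain the proof. Together with Theorem 1, part (b) locates a transition for every modulation. If $\epsilon K^\kappa\to0$, the classifier approaches the clean posterior. If $\epsilon K^\kappa\to\infty$, separated outliers can make it asymptotically ignore all clean inputs.

Each outlier in the construction reveals a small group of blocks. Making outliers easy to classify is not enough by itself, since the network might serve the outliers and the clean data at once. We therefore give each group $d+1$ types of outliers. Fitting all of them uses up all $d$ feature directions within that group. The main step of the proof shows that the outlier loss then outweighs the clean gain for every last layer.

The outliers can be placed arbitrarily far from the clean data. They can also be placed in small balls along one coordinate axis of the data space, and then a one-hidden-layer ReLU network with $O(N)$ units represents the collapsed solution. The conclusion of (a) holds in every network class containing that solution.

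### 3.4 Breakdown of logistic regression

The logarithm in (6) cannot be removed either.

**Theorem 3.** *Assume (A1), $d=2$, $\gamma=0$ and periodic modulation with period $M$. There is $C=C(R,M)$ such that, if $\epsilon\ge C/\log K$, some separated contamination of level $\epsilon$ causes collapse.*

The proof, in Appendix D, uses outliers at three resolutions. Combining the three theorems gives the following.

**Corollary 1.** *Assume (A1), (A2) and $d\ge2$, and suppose that $q$ is not almost everywhere constant. Let constants depend also on $q$ and $\mathcal S$. Then*

$$
\begin{aligned}
cK^{-\gamma/(1+\gamma)}\le\epsilon^*&\le C(\log K/K)^{\gamma/(1+3\gamma)}&&(\gamma>0),\\
\epsilon^*&\ge c/\log K&&(\gamma=0),\\
\epsilon^*&\ge c&&(-1<\gamma<0).
\end{aligned}
$$

*For a fixed period, $\epsilon^*\asymp K^{-\gamma/(1+\gamma)}$ when $\gamma>0$, and $\epsilon^*\asymp1/\log K$ when $\gamma=0$ and $d=2$.*

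*Proof.* Since $p^\star(s)\ge c$ on $\mathcal S$, a constant $h$ has $\operatorname{Err}(h)\ge c$. Theorem 1 therefore gives the lower bounds. Theorems 2 and 3 give the upper bounds. ∎

For example, take periodic modulation and $\epsilon=K^{-1/4}$. There are separated outliers under which the error of TCL tends to zero, while RTCL with $\gamma=1$ returns constant features on the same data for all large $K$.

This does not conflict with the experiments of Sasaki et al. (2019), which use one value of $K$ and different outliers. In one of their settings, neither $\epsilon(u)$ nor $\delta(s|u)$ depends on $u$. Such outliers have mean score at most zero, and the proof of Theorem 1 then gives (6) with $H_\gamma(K)$ replaced by $1$.

## 4 Contrastive learning with a constant breakdown point

The results above suggest bounding the reward (3). We give two ways to do so, neither of which requires knowledge of $\epsilon$ or $R$.

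### 4.1 Nonlinear ICA with multiclass classification and negative $\gamma$

The $\gamma$-divergence remains a divergence for negative $\gamma$ (Eguchi, 2024). For $-1<\gamma<0$, we have $H_\gamma(K)<1/|\gamma|$. Theorem 1 then gives $\operatorname{Err}(h)\le C(\epsilon+\tau)$ for every $K$. At $\gamma=-1/2$, minimizing (2) amounts to minimizing

$$E\left[\frac1K\sum_{u'=1}^K\exp\left\{\tfrac12\big((w_{u'}-w_u)^\top h(x)+b_{u'}-b_u\big)\right\}\right].$$

This is the pairwise exponential loss of multiclass boosting (Schapire and Singer, 1999). It is usually regarded as very sensitive to outliers, but here its breakdown point has the best possible order.

### 4.2 Nonlinear ICA with binary classification

The binary method discriminates between $p(x,u)$ and $p(x)p(u)$, with equal class probabilities. Its objective is the two-class case of (2), with input $(x,u)$. We model the log-odds by $w_u^\top h(x)+b_u+h_0(x)$, where $h_0$ is a free scalar function.

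**Proposition 1.** *Assume (A1), (A2) and $\gamma>-1$. Under any contamination of level $\epsilon$, every $\tau$-optimal solution of the binary problem satisfies $\operatorname{Err}(h)\le C(\epsilon+\tau)$.*

This is proved in Appendix A. The decay with $K$ is thus specific to multiclass training. In the binary problem, ordinary logistic regression already has a constant breakdown point.

## 5 Conclusion

We showed that the breakdown point of RTCL decays polynomially in the number of segments, and found its exact order under periodic modulation. TCL loses at most a logarithmic factor. Negative $\gamma$ and binary classification remove the dependence on the number of segments.

These results concern unpenalized population objectives, and the constants are not optimized. We have not determined the exact exponent for collapse under arbitrary modulation, or the exact order for TCL when $d\ge3$.

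## Appendix A Proofs of Theorem 1 and Proposition 1

### A.1 Preliminaries

Define

$$\psi(t)=\int_0^te^{\gamma y}(e^y-1)\,dy=\frac{e^{(1+\gamma)t}-1}{1+\gamma}-g(t).$$

The integral form shows that $\psi(t)\ge c[t]^2$.

**Lemma 1.** *Let $a,\rho\in\mathbb R^K$ be positive, let $\|e^z\|=1$, and put $t=z-\log\hat a$. Then*

$$\langle a\rho\{g(z)-g(\log\hat a)\}\rangle=\|a\|^{-\gamma}\left\langle a^{1+\gamma}\{(\rho-1)g(t)-\psi(t)\}\right\rangle.$$

*In particular,*

$$D(a,z):=\langle a\{g(\log\hat a)-g(z)\}\rangle=\|a\|^{-\gamma}\langle a^{1+\gamma}\psi(t)\rangle\ge0. \tag{7}$$

*Proof.* We have $g(z)-g(\log\hat a)=\hat a^\gamma g(t)$. The normalizations give $\langle a^{1+\gamma}(e^{(1+\gamma)t}-1)\rangle=0$, that is, $\langle a^{1+\gamma}\{g(t)+\psi(t)\}\rangle=0$. Combining these identities proves the lemma. ∎

### A.2 Proof of Theorem 1

Write $p=(1-\epsilon)p^\star+\epsilon\delta'$ for a conditional density $\delta'$. Correspondingly, $G=(1-\epsilon)G^\star+\epsilon G'$, where $G'\le H_\gamma(K)$.

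Consider the reference solution with $w_u=\lambda(u)$, $b_u=-\log Z(u)$, $h=q$ on $\mathcal S$ and $h=0$ elsewhere. Its normalized logits equal $\log\hat\rho$ on $\mathcal S$. They are bounded by $C$ everywhere, so this solution has $G'\ge-C$. Comparing it with a $\tau$-optimal solution gives

$$(1-\epsilon)E^\star D(\rho,z)\le\epsilon\{H_\gamma(K)+C\}+\tau.$$

Put $t=z-\log\hat\rho$. By (5), (7) and $H_\gamma(K)\ge c$,

$$\Delta:=E^\star\langle[t]^2\rangle\le C\{\epsilon H_\gamma(K)+\tau\}.$$

It remains to prove $\operatorname{Err}(h)\le C\Delta$. Draw independent uniform labels $u_0,\dots,u_d$, and let $\Lambda$ have rows $(1,\lambda(u_i)^\top)$. Expanding the determinant gives

$$E(\det\Lambda)^2=(d+1)!\det\operatorname{Cov}(\lambda(u))\ge\sigma^d.$$

Since $|\det\Lambda|\le C$, the event $|\det\Lambda|\ge c$ has probability at least $c$. By conditioning on it, we find labels for which $\Lambda^{-1}$ has norm at most $C$ and $\sum_iE^\star[t_{u_i}]^2\le C\Delta$.

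For some scalar function $\xi_0(s)$, the definition of $t$ reads

$$\xi_0(s)+\lambda(u)^\top q(s)=w_u^\top h(x)+b_u+\log Z(u)-t_u(s).$$

Solving these equations at the chosen labels gives fixed $A$ and $\alpha$ with $|q-Ah-\alpha|\le C\sum_i|t_{u_i}|$. Hence $\operatorname{Err}(h)\le C\Delta$. ∎

### A.3 Proof of Proposition 1

Both $p(x,u)$ and $p(x)p(u)$ are linear in the conditional density $p(x|u)$. The binary score therefore has the same decomposition as above, now with $G'\le H_\gamma(2)$.

Extend the reference solution by $h_0=-\log p^\star(s)$ on $\mathcal S$ and $h_0=\log Z(1)$ elsewhere. Its log-odds are bounded, and on $\mathcal S$ they equal the clean log-odds $\log\rho_u$. The clean law of the input $(x,u)$ is at least $\frac12p^\star(x)p(u)$. Applying (7) with two classes gives

$$E^\star\langle[Wh+b+h_0-\log\rho]^2\rangle\le C(\epsilon+\tau).$$

The selection of $d+1$ labels in A.2 now applies, with $h_0$ absorbed into $\xi_0$. ∎

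## Appendix B Construction of the outliers

In this appendix $\gamma\ge0$. We use only property (5) of the target densities, and not the exponential form (1).

Fix a partition of the labels into blocks, and vectors $\mu_u\in\mathbb R^d$ that are constant on each block. Let $\mu$ be the matrix with rows $\mu_u^\top$. Fix finitely many *types* $k$, each with a vector $h^k\in\mathbb R^d$ and a weight $\omega_k>0$. We require that the $\mu_u$ affinely span $\mathbb R^d$, that the $h^k$ do too, and that

$$\sum_k\omega_k\pi^k_u\le\epsilon\ \text{ for all }u,\qquad\text{where }\pi^k=\frac{e^{\mu h^k}}{\langle e^{\mu h^k}\rangle}. \tag{8}$$

Take densities $\delta_k$ with disjoint supports outside $\mathcal S$, and define

$$p(s|u)=a_u\Big\{p^\star(s|u)+\sum_k\omega_k\pi_u^k\delta_k(s)\Big\},\qquad a_u=\Big(1+\sum_k\omega_k\pi_u^k\Big)^{-1}.$$

This is a separated contamination of level $\epsilon$. The vector $a$ is constant on blocks, with entries between $1/2$ and $1$.

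The *collapsed solution* has $W=\mu$, $b=\log a$, $h=h^k$ on the support of $\delta_k$, and $h=0$ elsewhere. Denote its score by $G_0$.

For an arbitrary solution, put $t(s)=z(s)-\log\hat a$ and $\beta=\|a\|^{-\gamma}a^{1+\gamma}$. The entries of $\beta$ lie between $2^{-1-\gamma}$ and $2^\gamma$. Lemma 1 gives

$$G-G_0=\Gamma-\sum_k\omega_kD_k, \tag{9}$$

where

$$\Gamma=E^\star\langle\beta\{(\rho-1)g(t)-\psi(t)\}\rangle,\qquad D_k=\int D(a\pi^k,z(s))\,\delta_k(s)\,ds.$$

The two terms of (9) are linked through the affine space

$$\mathcal A=\{W\xi+b-\log a+\xi_0\mathbf 1:\ \xi\in\mathbb R^d,\ \xi_0\in\mathbb R\},$$

which has dimension at most $d+1$ and contains every $t(s)$. Choose points $s_k$ with $D(a\pi^k,z(s_k))\le D_k$, and put $t^k=z(s_k)-\log\widehat{a\pi^k}$. Then

$$\mu h^k+t^k\in\mathcal A,\qquad D_k\ge c\|\pi^k\|^{-\gamma}\langle(\pi^k)^{1+\gamma}\psi(t^k)\rangle. \tag{10}$$

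**Lemma 2.** *Suppose that every solution with $G\ge G_0$ has all $D_k=0$ and $t=0$ almost everywhere on $\mathcal S$. Then the contamination causes collapse.*

*Proof.* By (9), such a solution has $G=G_0$, so the collapsed solution is optimal. For any optimal solution, (10) gives $t^k=0$. Thus $\mathcal A$ contains all $\mu h^k+\xi_0\mathbf 1$, and it has dimension $d+1$. The matrix $(W,\mathbf 1)$ therefore has full column rank, and the equation $t(s)=0$ determines $h(s)$ uniquely. ∎

## Appendix C Proof of Theorem 2

For a partition into blocks, let $\bar\rho_u$ be the average of $\rho$ over the block containing $u$. Put $\zeta^2=E^\star\langle(\bar\rho-1)^2\rangle$. All three parts follow from one inequality.

**Proposition 2.** *Assume (5) with $B\ge1$, $d\ge2$ and $\gamma>0$. Take a partition into $N$ blocks whose sizes differ by a factor of at most two. If $\epsilon\ge CN^{-\kappa}$, the construction in Appendix B can be made so that every solution satisfies*

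$$G-G_0\le C\zeta^2-cE^\star\langle[t]^2\rangle-\tfrac12\sum_k\omega_kD_k. \tag{11}$$

*The constants depend only on $d,\gamma,B$.*

### C.1 Proof of Proposition 2

**Step 1: clipping.** The derivative of $(\rho_u-1)g(t)-\psi(t)$ is $e^{\gamma t}(\rho_u-e^t)$. Clipping $t$ at $\pm B$ therefore does not decrease this expression. Let $\tilde g$ be $g$ composed with this clipping. It is bounded and Lipschitz, with $\tilde g(0)=0$. For some $c_1>0$,

$$\beta\{(\rho-1)g(t)-\psi(t)\}\le\beta(\rho-1)\tilde g(t)-3c_1[t]^2.$$

Put $\phi=\beta(\rho-\bar\rho)$. This vector is bounded, sums to zero on each block, and satisfies $E^\star\phi=0$. Since $\beta(\bar\rho-1)\tilde g(t)\le C(\bar\rho-1)^2+c_1[t]^2$, we obtain

$$\Gamma\le C\zeta^2-c_1E^\star\langle[t]^2\rangle+E^\star\langle\phi\tilde g(t)-c_1[t]^2\rangle. \tag{12}$$

Let $C_1$ bound $|\phi\tilde g|$. Both $c_1$ and $C_1$ depend only on $\gamma$ and $B$. Fix an integer $m>4d$ such that

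$$(C_1+c_1)\frac{4d}{m}\le\frac{c_1}{2}. \tag{13}$$

Fix points $v_1,\dots,v_m$ in the unit ball of $\mathbb R^d$, any $d+1$ of which are affinely independent.

**Step 2: the outliers.** Since $\epsilon\le1/2$, we may assume that $N$ is large. Merge fewer than $m$ disjoint pairs of blocks so that the number of blocks becomes $nm$, with $n\ge2$. Block sizes now differ by a factor of at most four, and $\zeta$ has not increased. Index the blocks by $(i,j)$, where $1\le i\le n$ and $1\le j\le m$. Let $J_i$ be the union of the blocks with first index $i$.

Let $O_i$ be the rotation by $2\pi i/n$ in the first two coordinates, and let $T=\operatorname{diag}(1,n,1,\dots,1)$. Write $e_1,\dots,e_d$ for the standard basis and $e_0=0$. Define

$$\mu_{(i,j)}=O_i(Le_1+Tv_j),\qquad h^{i,l}=O_i(e_1+T^{-1}e_l)\quad(0\le l\le d).$$

Then

$$\mu_{(i,j)}^\top h^{i,l}=v_j^\top(e_1+e_l)+\text{a term independent of }j. \tag{14}$$

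The projection of $h^{i,l}$ to the first two coordinates makes an angle of at most $1/n<\pi/n$ with $O_ie_1$. Hence $(O_{i'}e_1)^\top h^{i,l}$ has its unique maximum at $i'=i$. We can therefore fix $L$ so large that $\pi^{i,l}\le1/2$ outside $J_i$. By (14), $\pi^{i,l}\asymp n$ on $J_i$.

It follows that (8) holds with $\omega_{i,l}=c\epsilon/n$, and that $\|\pi^{i,l}\|\le Cn^\kappa$. Define

$$\theta_u=\max_l|t_u^{i,l}|\quad(u\in J_i),\qquad\eta_i^2=\langle[\theta]^2\rangle_{J_i}.$$

Since $\gamma-\gamma\kappa=\kappa$, inequality (10) gives

$$\sum_k\omega_kD_k\ge c\,\epsilon n^\kappa\cdot\frac1n\sum_i\eta_i^2. \tag{15}$$

**Step 3: the clean gain in one group.** Fix $i$, and drop it from the notation. We claim that there is $t^\circ\in\mathbb R^J$, independent of $s$, such that for all $s\in\mathcal S$ and all $t\in\mathcal A$,

$$\langle\phi\tilde g(t)-c_1[t]^2\rangle_J\le\langle\phi\tilde g(t^\circ)\rangle_J+C\eta^2. \tag{16}$$

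Let $\eta_0$ be a small constant, chosen last. If $\eta\ge\eta_0$, the claim holds with $t^\circ=0$. Suppose then that $\eta<\eta_0$.

By (10) and (14), the restriction of $\mathcal A$ to $J$ contains the vectors with entries $v_j^\top(e_1+e_l)+t^l_u$, where $j$ is the block of $u$. Taking affine combinations and adding constants, we see that it contains all vectors

$$t=y+t^\circ+F\xi,\qquad y_u=v_j^\top\xi+\xi_0, \tag{17}$$

where $t^\circ=2t^0-t^1$ and $F\xi=\sum_{l=1}^d\xi_l(t^l-t^0)$. Put $Y=|(\xi,\xi_0)|$. Then $|t_u^\circ|\le3\theta_u$ and $|(F\xi)_u|\le C\theta_uY$.

By the choice of the $v_j$, the maximum of $|y_u|$ over any $d+1$ blocks is a norm of $(\xi,\xi_0)$. So there is $c_2>0$ such that $|y_u|\ge c_2Y$ outside at most $d$ *exceptional* blocks. These blocks make up at most a fraction $4d/m$ of $J$.

Call a label *regular* if $\theta_u\le\theta_*$. Here the constant $\theta_*\le1$ is small enough that regular labels satisfy

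$$|t^\circ_u|\le\tfrac12,\qquad|(F\xi)_u|\le\tfrac14c_2Y.$$

The fraction of irregular labels is at most $C\eta^2$. For small $\eta_0$, at least half of each block is regular. In particular, $y+F\xi\ne0$ when $Y>0$. Thus (17) is an affine space of dimension $d+1$, and it is the *whole* restriction of $\mathcal A$ to $J$.

It suffices to verify (16) for the vectors (17). Put $Y_1=2(B+1)/c_2$.

*Case $Y\ge Y_1$.* On regular labels in nonexceptional blocks, $t_u$ and $y_u$ have the same sign and have modulus at least $B$. There $\tilde g(t_u)=\tilde g(y_u)$ and $[t_u]=1$. Since $\phi\tilde g(y)$ sums to zero on each block, (13) bounds the left side of (16) by $-c_1/2+C\eta^2$. The right side is at least $-C\eta$. So (16) holds for small $\eta_0$.

*Case $Y<Y_1$.* On regular labels,

$$|\tilde g(y_u+t^\circ_u)-\tilde g(y_u)-\tilde g(t^\circ_u)|\le C|y_u||t^\circ_u|.$$

This follows from the smoothness of $g$ when $|y_u|\le1/2$, and from the Lipschitz property otherwise. Adding $(F\xi)_u$ to the first argument changes the left side by at most $C\theta_uY$. Hence

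$$\langle\phi\{\tilde g(t)-\tilde g(t^\circ)\}\rangle_J\le C\eta Y+C\eta^2.$$

On regular labels in nonexceptional blocks, $|t_u|+|t_u^\circ|\ge\frac34c_2Y$. Since $Y<Y_1$, this gives $\langle[t]^2\rangle_J\ge cY^2-C\eta^2$. Now (16) follows from $C\eta Y-cY^2\le C\eta^2$.

**Step 4: summation.** Apply (16) to $t(s)$ and take $E^\star$. The term containing $t^\circ$ vanishes because $E^\star\phi=0$. The last term in (12) is therefore at most $Cn^{-1}\sum_i\eta_i^2$. By (15), this is at most $\frac12\sum_k\omega_kD_k$ when $\epsilon N^\kappa$ is large enough. Substituting into (9) proves (11). ∎

### C.2 Main proof

**Part (a).** Here $\zeta=0$, so (11) and Lemma 2 give collapse.

**Part (b).** Put $N=\lceil(C/\epsilon)^{1/\kappa}\rceil$, with $C$ from Proposition 2. If $N>K$, the claim is trivial because its left side is at most $1$.

Otherwise, take a uniformly random partition into $N$ blocks of sizes $\lfloor K/N\rfloor$ or $\lceil K/N\rceil$. For each $s$, a block average of $\rho(s)$ has mean $1$ and variance at most $CN/K$. Some partition therefore has $\zeta^2\le CN/K$. A $\tau$-optimal solution has $G\ge G_0-\tau$, so (11) proves the claim with $z^\circ=\log\hat a$.

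**Part (c).** We may assume that $K$ is large. Take the same random partition with $N=\lceil(K/\log K)^{1/(1+2\kappa)}\rceil$.

The mean of $k$ draws without replacement from numbers in an interval of length $\ell$ deviates from its expectation by more than $y$ with probability at most $2e^{-2ky^2/\ell^2}$ (Hoeffding, 1963). By (1), each $\rho_u$ is a bounded, $C$-Lipschitz function of $q(s)$. The set $q(\mathcal S)$ has a $1/K$-net with at most $(CK)^d$ points. A union bound over this net and the blocks yields a partition with

$$\sup_{s,u}|\bar\rho_u(s)-1|\le\zeta_1:=C\sqrt{N\log K/K}.$$

Both $\zeta_1$ and $N^{-\kappa}$ have order $(\log K/K)^{\gamma/(1+3\gamma)}$. So we may assume $\zeta_1\le\epsilon/2$. Define

$$\rho'=\frac{\rho+1+\zeta_1-\bar\rho}{1+\zeta_1}.$$

The densities $\rho'_u(s)p^\star(s)$ form a contamination of level $\zeta_1$. The vector $\rho'$ satisfies (5) with $B+2$ in place of $B$, and its block averages all equal $1$. Apply Proposition 2 and Lemma 2 to these densities at level $\epsilon/2$. The combined contamination has level $\epsilon$ and causes collapse. ∎

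## Appendix D Proof of Theorem 3

### D.1 Preliminaries

Constants may now depend on $M$. The blocks are the $N=K/M$ periods $I_1,\dots,I_N$. By enlarging the constant in the theorem, we may assume that $N$ and $\epsilon\log N$ are as large as needed.

Put $\chi(t)=\min(|t|,t^2)$. For $\gamma=0$ and $n\ge1$,

$$\psi(t)\ge c\chi(t),\qquad\chi(t+t')\le4\{\chi(t)+\chi(t')\},\qquad\chi(nt)\ge n[t]^2.$$

Let $o(\vartheta)=(\cos\vartheta,\sin\vartheta)^\top$. For $u\in I_j$, set $\vartheta_u=2\pi j/N$ and $\mu_u=o(\vartheta_u)$. For each resolution $n\in\{3,\lceil\log N\rceil,N\}$ and each $i$ modulo $n$, take a type with

$$h^{n,i}=n^2o(2\pi i/n),\qquad\omega_{n,i}=c_3\epsilon/n.$$

Since $1-\cos\vartheta\asymp\vartheta^2$ for $|\vartheta|\le\pi$, comparison with Gaussian sums gives

$$\pi_u^{n,i}\asymp n\exp\{-n^2(1-\cos(\vartheta_u-2\pi i/n))\},\qquad\sum_i\pi_u^{n,i}\le Cn.$$

So (8) holds for small $c_3$.

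Let $J_{n,i}$ be the set of labels within angle $2\pi/n$ of $2\pi i/n$. It has size of order $K/n$, and $\pi^{n,i}\ge cn$ on it. By (10),

$$D_{n,i}\ge c\langle\chi(t^{n,i})\rangle_{J_{n,i}},\qquad D_{3,i}\ge c\langle\chi(t^{3,i})\rangle. \tag{18}$$

Fix a solution with $G\ge G_0$, and put

$$\Delta=\sum_n\frac1n\sum_iD_{n,i},\qquad P(s)=\langle\chi(t(s))\rangle,\qquad\bar P=E^\star P.$$

By Lemma 2, it suffices to show that $\Delta=\bar P=0$.

The vector $\phi=a(\rho-1)$ is bounded, sums to zero on each block, and has $E^\star\phi=0$. The expression $(\rho_u-1)t-(1-e^{-B}/2)\psi(t)$ is at most $C$, and it is also at most $(\rho_u-1)t$. Hence, for any union of blocks $U$ depending measurably on $s$, (9) gives

$$c_3\epsilon\Delta\le\Gamma\le E^\star\{C_2|U|/K+\langle\phi\,t\,1_{U^c}\rangle\}-c_4\bar P. \tag{19}$$

Taking $U$ to be all labels shows that $\bar P\le C$. Choose $s'$ with $P(s')\le\bar P$, and write $t'=t(s')$ and $y(s)=t(s)-t'$. For each $s$, the entry $y_u(s)$ is an affine function of $w_u\in\mathbb R^2$.

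### D.2 Main proof

**Step 1: $\Delta$ is small.** Call $I_j$ *good* if all its labels satisfy

$$t_u^{N,j}\ge-\tfrac12\log N\qquad\text{and}\qquad|t'_u|\le T_0:=\max(1,C_2M/c_4).$$

By (18), the fraction of blocks that are not good is at most $C\Delta/\log N+M\bar P/T_0$.

For a good block $I_j$, the vector $z^j=z(s_{N,j})$ satisfies $\langle e^{z^j}\rangle=1$, and $z_u^j\ge\frac12\log N-C$ on $I_j$. Write $z^j_u-z_u(s')=\ell_j(w_u)$ with $\ell_j$ affine. Since $z(s')$ is bounded on good blocks, the set

$$Q_j=\{w:\ell_j(w)\ge\tfrac12\log N-C\}$$

contains $w_u$ for all $u\in I_j$. Any label in a good block with $w_u\in Q_j$ has $e^{z_u^j}\ge c\sqrt N$. There are therefore at most $C\sqrt N$ such labels.

Say that a line *cuts* a block if the block has points $w_u$ strictly on both sides of it. We claim that a line cuts at most $C\sqrt N$ good blocks. For each good block that it cuts, choose a point of the line in the convex hull of that block. Let $I_j$ be a block whose point is a median along the line. This point lies in $Q_j$, and $\ell_j$ is monotone along the line. So $Q_j$ contains at least half of the chosen points, and hence a point $w_u$ from each corresponding block. This proves the claim.

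In (19), let $U(s)$ consist of the blocks that are not good, together with those where some $|t_u(s)|>N^{1/4}$. The latter form a fraction of at most $CP(s)N^{-1/4}$.

Outside $U(s)$, we have $|y_u(s)|\le CN^{1/4}$. Integrate the claim over the level lines of the affine function that defines $y(s)$. This shows that the oscillations of $y(s)$ on the remaining blocks sum to at most $CN^{3/4}$. Since $\phi$ has zero block sums,

$$\langle\phi\,y\,1_{U^c}\rangle\le CN^{-1/4}.$$

Moreover, $\langle\phi t'1_{U^c}\rangle$ differs from $\langle\phi t'1_{\mathrm{good}}\rangle$ by at most $CP(s)N^{-1/4}$, and $E^\star\langle\phi t'1_{\mathrm{good}}\rangle=0$. By the choice of $T_0$, inequality (19) becomes

$$c_3\epsilon\Delta\le C\Delta/\log N+CN^{-1/4}.$$

Since $\epsilon\log N$ is large,

$$\Delta\le CN^{-1/4}\log N. \tag{20}$$

**Step 2: the last layer is close to $\mu$.** Put $\theta_u=\max_i|t_u^{3,i}|$, so that $\langle\chi(\theta)\rangle\le C\Delta$. The three vectors $h^{3,i}$ are affinely independent. Taking affine combinations in (10), we find a matrix $\nu$ and a vector $t^\circ$ such that $\mathcal A$ contains all vectors

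$$(\mu+\nu)\xi+t^\circ+\xi_0\mathbf 1,\qquad\text{with }|\nu_u|+|t_u^\circ|\le C\theta_u. \tag{21}$$

For any $(\xi,\xi_0)$, at least a quarter of the labels satisfy $|\mu_u^\top\xi+\xi_0|\ge\frac12|(\xi,\xi_0)|$. By (20), at most an eighth satisfy $|\nu_u|>1/4$. Hence

$$\langle\chi((\mu+\nu)\xi+\xi_0\mathbf 1)\rangle\ge c\,\chi(|(\xi,\xi_0)|). \tag{22}$$

Thus (21) has dimension $d+1$, and it equals $\mathcal A$.

**Step 3: $\nu$ is nearly constant on blocks.** Take $n=\lceil\log N\rceil$, and abbreviate $h^{n,i},t^{n,i},J_{n,i}$ to $h^i,t^i,J_i$. By (10) and (21), there are $\xi^i$ and $\xi_0^i$ with

$$(\mu_u+\nu_u)^\top(\xi^i-h^i)+\xi_0^i=t_u^i-t_u^\circ-\nu_u^\top h^i. \tag{23}$$

We have $\langle\chi(t^i)+\chi(\theta)\rangle_{J_i}\le Cn\Delta$. So $|t^i_u|\le n^{-5}$ and $\theta_u\le n^{-5}$ outside a fraction $Cn^{11}\Delta$ of $J_i$. This fraction tends to zero by (20).

Choose three such labels with mutual angles at least $1/n$. The matrix with rows $(1,(\mu_u+\nu_u)^\top)$ then has determinant at least $cn^{-3}$ in modulus. At these labels, the right side of (23) is at most $Cn^{-3}$ in modulus. Cramer's rule gives $|\xi^i-h^i|\le C$.

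The matrix $(h^i,h^{i+1})$ has smallest singular value $\sqrt2\,n^2\sin(\pi/n)$. Hence $(\xi^i,\xi^{i+1})$ has smallest singular value at least $cn$.

Every block $I_j$ lies in some $J_i\cap J_{i+1}$. For $u,u'\in I_j$, subtracting (23) gives

$$(\nu_u-\nu_{u'})^\top\xi^i=(t^i_u-t^i_{u'})-(t^\circ_u-t^\circ_{u'}),$$

and the same holds with $i+1$. Let $\Omega_j$ be the diameter of $\{\nu_u:u\in I_j\}$. Then

$$n\Omega_j\le C\max_{u\in I_j}\big(|t_u^i|+|t_u^{i+1}|+\theta_u\big).$$

Applying $\chi$, averaging over the blocks and using (18), we get

$$\eta^2:=\frac1N\sum_j[\Omega_j]^2\le\frac{C\Delta}{n}. \tag{24}$$

**Step 4: exact collapse.** In (19), let $U$ consist of the blocks with $\Omega_j>1$. Then $|U|/K\le\eta^2$. This set does not depend on $s$, so $E^\star\langle\phi t'1_{U^c}\rangle=0$.

By (21), we can write $y(s)=(\mu+\nu)\xi(s)+\xi_0(s)\mathbf 1$. Since $\phi$ has zero block sums, $\langle\phi y1_{U^c}\rangle\le C\eta|\xi(s)|$. By (22) and $P(s')\le\bar P$, we also have $E^\star\chi(|\xi|)\le C\bar P$. Therefore

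$$c_3\epsilon\Delta\le C\eta^2+E^\star\{C\eta|\xi|-c\chi(|\xi|)\}-\tfrac12c_4\bar P.$$

Since $\eta$ is small, the expression in braces is at most $C\eta^2$. With (24), this gives

$$c_3\epsilon\Delta+\tfrac12c_4\bar P\le\frac{C\Delta}{\log N}.$$

For large $\epsilon\log N$, it follows that $\Delta=\bar P=0$. ∎
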